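# The Price of Deciding on Two Attributes: Rule Counts of Fuzzy Classifiers for Linear and C² Class Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fuzzy max-min classifier compares only two attributes at a time, and it cannot reproduce a hyperplane that involves $m\ge3$ attributes. We determine what this restriction costs. We count the rules needed to misclassify a volume of at most $\varepsilon$ in the unit cube, when $m\ge 3$ is fixed, the best matching rule decides and every rule may have its own fuzzy sets.

With convex fuzzy sets the exact order is $\varepsilon^{1-\lceil m/2\rceil}$ for such a hyperplane. In the worst case over graphs with bounded first and second derivatives it is $\varepsilon^{-\theta}$, where $\theta=\frac34(m-2)$ for even $m$ and $\theta=\frac34(m-2)+\frac1{4(m-2)}$ for odd $m$. With fuzzy sets of arbitrary shape the exact order for the hyperplane is $\log(1/\varepsilon)$, and the worst case drops to $\varepsilon^{-(m-2)/2}$ up to a logarithmic factor. Every continuous t-norm other than the minimum has this smaller worst case even with convex fuzzy sets.

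## 1 Introduction

The approximation theory of fuzzy controllers has two sides. With unrestricted rule bases every continuous function on a compact set can be approximated [15], while Sugeno controllers with a bounded number of rules form a nowhere dense set [9]. The flexibility of a fuzzy system is therefore a question of how many rules a given accuracy requires.

For classifiers, the theory has mostly concerned the shape of the class boundaries. Klawonn and Klement [6] showed that crisp rules already give approximate solutions, and that max-min rules reproduce piecewise monotone boundaries in the plane. They also showed that a hyperplane depending on three or more attributes can be represented with the Łukasiewicz t-norm but not with max-min rules. Von Schmidt and Klawonn [13] explained this failure: under a regularity condition on the fuzzy sets, the decision depends locally on at most two attributes on a dense part of the boundary. Boundaries produced by different t-norms were examined in [10].

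Kuncheva [8] extended the planar result, showed that complete rule grids act as lookup tables, and asked what is gained by fuzziness. Casalino et al. [3] returned to this question for trapezoidal partitions. Composing several rule bases can reduce rule counts [14], but leads to a different kind of system.

We know of no earlier matching bounds on the number of rules. Without them one cannot tell whether max-min rules are more economical than crisp rules in higher dimensions, or how much is lost by comparing two attributes at a time.

This paper answers both questions for hyperplanes and for worst-case $C^2$ boundaries, in every fixed dimension $m\ge3$ and for every continuous t-norm. The error $\varepsilon$ is the misclassified volume, and each rule may have its own fuzzy sets. The numbers of rules have the following orders, where a star means "up to a logarithmic factor".

| Rules | Hyperplane involving all attributes | Worst $C^2$ boundary |
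|---|---|---|
| crisp intervals | $\varepsilon^{-(m-1)}$ | $\varepsilon^{-(m-1)}$ |
| minimum, convex fuzzy sets | $\varepsilon^{-(\lceil m/2\rceil-1)}$ | $\varepsilon^{-\theta}$ |
| minimum, arbitrary fuzzy sets | $\log(1/\varepsilon)$ | $\varepsilon^{-(m-2)/2}$ (∗) |
| any other continuous t-norm | $2$ | $\varepsilon^{-(m-2)/2}$ (∗) |

For $m=3,4,5,6$ the exponent $\theta$ equals $1,\frac32,\frac73,3$. The entry $2$ is a direct extension of the observation in [6].

Section 2 describes the classifiers and Section 3 states the main theorem. Sections 4 and 5 treat max-min rules with convex fuzzy sets, Section 6 arbitrary fuzzy sets, and Section 7 the other t-norms. Three combinatorial lemmas are proved in the appendix.

## 2 Fuzzy Classification Systems

Let $T$ be a continuous t-norm. A *max-$T$ classifier* on $[0,1]^m$ consists of finitely many rules

$$R:\ \text{If } x_1 \text{ is } \mu_R^{(1)} \text{ and } \dots \text{ and } x_m \text{ is } \mu_R^{(m)} \text{ then class is } \mathcal C_R,$$

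with Borel functions $\mu_R^{(i)}:[0,1]\to[0,1]$ and $\mathcal C_R\in\{\mathcal C^+,\mathcal C^-\}$. The firing degree of $R$ is

$$\mu_R(x)=T\big(\mu_R^{(1)}(x_1),\dots,\mu_R^{(m)}(x_m)\big).$$

The degree of a class is the largest firing degree among its rules, or $0$ if it has none. The class with the strictly larger degree is chosen, and a tie counts as a misclassification.

A fuzzy set $\mu$ is *convex* if all level sets $\{\mu\ge\alpha\}$ are intervals. Triangular, trapezoidal, Gaussian and monotone fuzzy sets are convex. We do not require the value $1$ to be attained. Permuting the attributes and rescaling or reflecting single attributes preserve the model, so we may also work on boxes other than the unit cube.

**Example 1** *Let $\mathcal C^+$ be given by $x_3+x_4>x_1+x_2$. For $k=1,\dots,n$ put $I_k=(\frac{k-1}n,\frac kn]$ and $\mu_k(t)=\frac12(t+\frac kn)$, and take the max-min rules*

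*If $x_3\in I_k$ and $x_4$ is $\mu_k$ then class is $\mathcal C^+$,*

*If $x_1\in I_k$ and $x_2$ is $\mu_k$ then class is $\mathcal C^-$.*

*Attributes that are not mentioned have membership degree $1$. Locally only $x_2$ and $x_4$ are compared. Still, these $2n$ rules have error $O(1/n)$, for which crisp rules need order $n^3$.*

## 3 Basic Definitions

We write $x=(x',x_m)$, use $|\cdot|$ for the maximum norm, and denote the unit vectors by $e_i$ and their sum by $\mathbf 1$.

**Definition 1** *$\mathcal F$ is the set of $C^2$ functions $\varphi:\mathbb R^{m-1}\to\mathbb R$ whose first and second partial derivatives are bounded by $1$ in absolute value. Such a function defines the classes $\mathcal C^+=\{x_m>\varphi(x')\}$ and $\mathcal C^-=\{x_m<\varphi(x')\}$. It is called oblique if its graph contains an interior point of the cube at which no first partial derivative of $\varphi$ vanishes.*

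**Definition 2** *The error of a classifier is the volume of the misclassified part of the cube. $N_T(\varphi,\varepsilon)$ is the least number of rules of a max-$T$ classifier with error at most $\varepsilon$, and $N_T(\varepsilon)=\sup_{\varphi\in\mathcal F}N_T(\varphi,\varepsilon)$. We write $N_T^{\rm cx}$ when only convex fuzzy sets are admitted.*

Throughout, $m\ge3$ is fixed, $D=m-2$, and

$$\theta=\min_{a\in\{0,\dots,D\}}\Big(D-\frac{a(D-a)}D\Big)=D-\frac{\lfloor D^2/4\rfloor}D. \tag{1}$$

The positive constants $c,C$ and those implied by $O,\lesssim,\asymp$ depend only on $m$. In statements about a single boundary they may also depend on that boundary.

**Theorem 1 (main theorem)** *For $m\ge3$ and sufficiently small $\varepsilon$ the following hold.*

1. *$N^{\rm cx}_{\min}(\varepsilon)\asymp\varepsilon^{-\theta}$.*
2. *Every oblique $\varphi\in\mathcal F$ satisfies*
$$N^{\rm cx}_{\min}(\varphi,\varepsilon)\gtrsim\varepsilon^{1-\lceil m/2\rceil}\qquad\text{and}\qquad N_{\min}(\varphi,\varepsilon)\gtrsim\log(1/\varepsilon).$$
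*Both orders are attained if $\varphi$ is affine.*
3. *$\varepsilon^{-D/2}/\log(1/\varepsilon)\lesssim N_{\min}(\varepsilon)\lesssim\varepsilon^{-D/2}\log(1/\varepsilon)$.*
4. *For every continuous t-norm $T\neq\min$,*
$$\varepsilon^{-D/2}/\log(1/\varepsilon)\lesssim N_T(\varepsilon)\le N_T^{\rm cx}(\varepsilon)\lesssim\varepsilon^{-D/2},$$
*and two rules with convex fuzzy sets represent an affine boundary exactly.*

**Remark 1** *The theorem remains true if all fuzzy sets must be continuous and piecewise linear, so it also holds in the setting of [13]. Indeed, every Borel fuzzy set is an almost everywhere limit of such sets. For a convex fuzzy set we can take its linear interpolants, which are convex. A correct decision is a strict inequality and $T$ is continuous, so the upper limit of the errors is at most the original error.*

For upper bounds it suffices to obtain error $O(\varepsilon)$.

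## 4 Constructing Max-Min Rules with Convex Fuzzy Sets

### 4.1 First case: The boundary is steep in one attribute

**Lemma 2** *Let $\psi$ be $C^2$ on $[0,1]^{m-1}$, with first and second derivatives $O(1)$ and $\partial_1\psi\ge1$. For $0<\varepsilon\le1$ there are $O(\varepsilon^{-\theta})$ max-min rules with convex fuzzy sets on $[0,1]^{m-1}\times\mathbb R$ that return the sign of $x_m-\psi(x')$ whenever $|x_m-\psi(x')|>C\varepsilon$.*

**Proof:** Put $a=\lfloor D/2\rfloor$ and $a'=D-a$. Write $x=(t,u,v,y)$ with $u\in[0,1]^a$ and $v\in[0,1]^{a'}$. Extend $\psi$ to all real $t$ by

$$\psi(t,u,v)=\psi(t^*,u,v)+t-t^*,$$

where $t^*$ is the point of $[0,1]$ nearest to $t$. The extension increases in $t$ with slope at least $1$. Both it and its gradient in $v$ are Lipschitz with constant $O(1)$.

Divide the $u$-cube into coarse cells $U$ of side $\delta\asymp\varepsilon^{a/D}$, and the $v$-cube into coarse cells $V$ of side $\delta'\asymp\varepsilon^{a'/D}$. Subdivide these into fine cells of side $\asymp\varepsilon$. For a pair $U,V$ with centres $u_0,v_0$, define $f$ and $g$ by

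$$\psi(f(t,u),u_0,v_0)=\psi(t,u,v_0),\qquad \psi(g(y,v),u_0,v)=y.$$

Both increase in their first argument, and $|f(t,u)-t|=O(\delta)$ for $u\in U$. The function

$$v\mapsto\psi(t,u,v)-\psi(f(t,u),u_0,v) \tag{2}$$

vanishes at $v_0$ and has gradient $O(\delta)$. On $V$ it is therefore $O(\delta\delta')=O(\varepsilon)$.

Fix an increasing bijection $\kappa:\mathbb R\to(0,1)$. For each fine cell $V'\subseteq V$ with centre $\bar v$, and each fine cell $U'\subseteq U$ with centre $\bar u$, take respectively the rule

If $u\in U$ and $v\in V'$ and $y$ is $\kappa(g(\cdot,\bar v))$ then class is $\mathcal C^+$,

If $u\in U'$ and $v\in V$ and $t$ is $\kappa(f(\cdot,\bar u))$ then class is $\mathcal C^-$.

At every point exactly one rule of each class fires. The positive rule wins if and only if

$$y>\psi(f(t,\bar u),u_0,\bar v),$$

and the negative rule wins under the reverse inequality. By the estimate for (2), the right-hand side is $\psi(t,u,v)+O(\varepsilon)$. The number of rules is of order

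$$\delta^{-a}\varepsilon^{-a'}+\varepsilon^{-a}\delta'^{-a'}\asymp\varepsilon^{-(D-aa'/D)}=\varepsilon^{-\theta}.\qquad\square$$

If $\psi$ is affine, we use its affine extension instead. Then (2) vanishes identically and we can take $\delta=\delta'=1$. This gives $O(\varepsilon^{-a'})$ rules with $a'=\lceil m/2\rceil-1$, the first upper bound in part 2.

### 4.2 Second case: The gradient may be small

Let $\varphi\in\mathcal F$ and $\varepsilon<1$. We use a Whitney-type decomposition. Subdivide $[0,1]^{m-1}$ dyadically, and stop at a cube of side $\ell$ when $\ell\le\sqrt\varepsilon$ or when some $|\partial_i\varphi|$ is at least $m\ell$ at its centre. Every final cube has a parent at which we did not stop. Hence $\ell>\sqrt\varepsilon/2$ and $|\nabla\varphi|\le3m\ell$ on it.

If $\ell\le\sqrt\varepsilon$, then $\varphi$ varies by $O(\varepsilon)$ on the cube, and two crisp rules suffice. Otherwise $|\partial_i\varphi|\ge\ell$ on the whole cube for some $i$. Scale $x'$ by $1/\ell$ and $x_m$ by $1/\ell^2$. After a permutation and a reflection, Lemma 2 applies with accuracy $\varepsilon/\ell^2$.

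In both cases $O((\ell^2/\varepsilon)^\theta)$ rules classify correctly above the cube, except in a band of height $O(\varepsilon)$. We set their fuzzy sets to zero outside the sides of the cube, which preserves convexity. Since $2\theta\ge m-1$ for $m\ge3$, the total number of rules is at most

$$C\varepsilon^{-\theta}\sum\ell^{2\theta}\le C\varepsilon^{-\theta}\sum\ell^{m-1}=C\varepsilon^{-\theta}.$$

This proves the upper bound in part 1.

## 5 Finding Misclassified Points

In this section we consider a max-min classifier on a fixed box, with $N$ rules and convex fuzzy sets.

### 5.1 The box of the winning rule

For a correctly classified point $x$, choose a rule $R$ of maximum firing degree $\alpha(x)$. The set $B(x)=\{\mu_R\ge\alpha(x)\}$ is a box. Let $\ell_i(x)$ be the distance from $x_i$ to the nearer endpoint of its $i$th side.

**Lemma 3**

1. *If $x$ and $y\in B(x)$ are correctly classified and belong to different classes, then $\alpha(y)>\alpha(x)$.*
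2. *Let $0<h\le1$, and let $\Sigma$ be a Borel set that meets every axis-parallel line in length $O(h)$. Fix an index $i_0$ and numbers $h_i\ge h$. The correctly classified points $x\in\Sigma$ with $\ell_i(x)\le h_i$ for all $i\ne i_0$ lie in a set of volume $O(N\prod_{i\ne i_0}h_i)$.*

**Proof:** The rule chosen for $x$ fires at $y$ with degree at least $\alpha(x)$, and it is beaten there. This gives the first statement.

The level boxes of one rule are nested. Sort them into $O(1/h)$ groups so that within a group the sums of the side lengths differ by at most $h$. Corresponding endpoints then differ by at most $h$ as well. For one group, each $x_i$ with $i\neq i_0$ is confined to a set of length at most $8h_i$. Given these coordinates, $x_{i_0}$ is confined to a set of length $O(h)$. Now sum over groups and rules. □

The first statement is the fuzzy form of the usual priority argument for decision lists [12] and rectangle overlays [11].

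### 5.2 Oblique boundaries

Let $\varphi$ be oblique. After an affine change of the single attributes, the origin is an interior point of the domain and the class is the sign of a $C^2$ function

$$\Phi(x)=x_1+\dots+x_m+O(|x|^2). \tag{3}$$

Choose a cube $W$ around $0$ on which $|\partial_i\Phi-1|\le1/(4m)$ for all $i$. For small $h$, take $\xi$ uniformly from $\{\xi\in\frac12W:|\Phi(\xi)|\le h/4\}$, and consider the points

$$\xi+hz,\qquad z\in\{-1,1\}^m,\quad \textstyle\sum_i z_i\ne0.$$

Each has density $O(1/h)$ and lies in $\Sigma=\{x\in W:|\Phi(x)|\le(m+1)h\}$. Its class is the sign of $\sum z_i$.

Suppose that all are classified correctly, and let $x$ maximise $\alpha$ among them. Then $\ell_i(x)\le2h$ for at least $k=\lceil m/2\rceil$ indices. Otherwise we could choose more than half of the $z_i$ freely without leaving $B(x)$ and so reach the other class, contrary to Lemma 3(1).

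Thus one of the points is always misclassified or has $k$ such indices. If the error is at most $\varepsilon$, Lemma 3(2) gives

$$1\le C\varepsilon/h+CNh^{k-1}.$$

Taking $h=2C\varepsilon$ proves the first lower bound in part 2.

**Remark 2** *Suppose that all fuzzy sets are indicator functions of intervals, so that $\alpha\equiv1$. If $\xi$ and all $\xi\pm he_i$ are classified correctly, Lemma 3(1) places $\xi$ within distance $h$ of one of the at most $2^mN$ box vertices. Hence $1\le C\varepsilon/h+CNh^{m-1}$, and $N\gtrsim\varepsilon^{-(m-1)}$. Two rules above each cell of an $\varepsilon$-grid attain this order for every $\varphi\in\mathcal F$.*

### 5.3 Reducing the worst case to a walk

For the lower bound in part 1 we replace the vertices of a small cube by a configuration with several scales. Put

$$\delta_a=h^{\min(a,D)/D},\qquad a=1,\dots,D+1.$$

**Definition 3** *A type is a triple $\tau=(A,i,j)$ with $A\subseteq\{1,\dots,m\}$ and distinct $i,j\in A$. Put $a(\tau)=\#A-1$. Given a constant $C_0$, a $\tau$-step is a vector that vanishes outside $A$, whose coordinates $i,j$ are at most $C_0\delta_{a(\tau)}$ in absolute value, and whose other coordinates are at most $C_0h$ in absolute value.*

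**Lemma 4** *There is a constant $C_0\ge1$ with the following property. For every sufficiently small $h$ there are a smooth $\psi:\mathbb R^{m-1}\to\mathbb R$ with $|\partial_i\psi+1|\le\frac12$ and $|\partial_i\partial_j\psi|\le C_0$, and at most $C_0$ random points in $[-1,1]^m$, such that with $\Phi(x)=x_m-\psi(x')$:*

1. *Every point satisfies $0<|\Phi|\le h$ and has density at most $C_0/h$.*
2. *For every outcome, one can walk on these points for ever in the following way. Before each move an opponent names a type $\tau$. The move is a $\tau$-step and changes the sign of $\Phi$.*

We first derive the lower bound. Use the boundary $\psi$ on $[-1,1]^{m-1}\times[-2C_0,2C_0]$. Mapping this box onto the unit cube turns $\psi$ into a member of $\mathcal F$ and changes volumes by a constant factor.

For a correctly classified $x$ put $A=\{i:\ell_i(x)>C_0h\}$ and $a=\#A-1$. Call $x$ *free* if $a\ge1$ and there are distinct $i,j\in A$ with $\ell_i(x),\ell_j(x)>C_0\delta_a$. In this case every $(A,i,j)$-step from $x$ stays in $B(x)$.

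The points of Lemma 4 cannot all be correctly classified and free. If they were, the opponent could always name such a type. By Lemma 3(1), $\alpha$ would then increase strictly along an infinite walk on a finite set.

If a correctly classified point is not free and $a\ge1$, then, apart from one index, $a$ of its distances $\ell_i$ are at most $C_0\delta_a$ and the remaining $m-1-a$ are at most $C_0h$. By Lemma 3(2), such points of $\{|\Phi|\le h\}$ lie in a set of volume

$$O(Nh^{m-1-a}\delta_a^a)=O(Nh^{1+\theta}).$$

For $a\le D$ this follows from (1), and for $a=D+1$ the left-hand side is $O(Nh^{m-1})$. The case $a\le0$ also contributes $O(Nh^{m-1})$. The density bound now gives

$$1\le C\varepsilon/h+CNh^\theta.$$

With $h=2C\varepsilon$ we obtain $N\gtrsim\varepsilon^{-\theta}$. It remains to prove Lemma 4.

### 5.4 A game that keeps the walk bounded

The idea is as follows. Two types that share an attribute can undo each other's moves. Two types with disjoint sets cannot, and on a hyperplane their alternation forces the walk to drift away. For disjoint sets, however, $a+a'\le D$, so that $\delta_a\delta_{a'}\ge h$. On a curved boundary, a long move of one type can change the slope seen by the other by enough to cancel the drift. This is the commutator effect familiar from control theory. The following game organises it for all types at once.

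Number the types $1,\dots,M$ so that $a(\tau)$ is nondecreasing, and regard them as players. Order the pairs $P=(\tau,\sigma)$ with $\tau<\sigma$ lexicographically. A pair is *disjoint* if the two sets $A$ are disjoint. A state of the game consists of the following data.

- Each player $\tau$ has an integer $p_\tau$.
- Each pair $P$ has a sign $w_P=\pm1$. The *context* $c(P)$ is the list of signs of the disjoint pairs preceding $P$.
- Each pair $P$ has an integer counter $f_{P,c}$ for every possible context $c$.

We define the *accounts* $b_\tau$ and the *total* $b$ by

$$F_P=\sum_cf_{P,c},\qquad b_\tau=p_\tau+\sum_{\sigma>\tau}w_{(\tau,\sigma)}F_{(\tau,\sigma)},\qquad b=\sum_\tau b_\tau.$$

Initially all integers are $0$ and all signs are $+1$. Player $\sigma$ may use three operations:

- (O1) change $p_\sigma$;
- (O2) reverse $w_P$ for a pair $P=(\sigma,\pi)$;
- (O3) change $f_{P,c(P)}$ for a pair $P=(\tau,\sigma)$, where $c(P)$ is the current context.

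**Lemma 5** *The players have a strategy with the following property. In whatever order they are called, and without knowing this order in advance, each called player changes $b$ from $0$ to $1$ or from $1$ to $0$ with at most $M+1$ operations. All integers stay bounded by a constant $B_0$ that depends only on $m$.*

The proof is in the appendix. From now on we consider only states whose integers are bounded by $B_0$.

### 5.5 A boundary on which the game can be played

We now prove Lemma 4. A large constant $K$ is chosen first, depending only on $m$. Then $h$ is taken sufficiently small.

**Scales.** Let $P_1,\dots,P_n$ be the disjoint pairs in their order. (For $m=3$ we have $n=0$, and the corresponding sums are empty.) We write $w_r,f_{r,c},F_r$ for the data of $P_r=(\tau,\sigma)$. Let $i_r,j_r$ be the distinguished indices of $\tau$, and $k_r,l_r$ those of $\sigma$. Put

$$\rho_0=1,\qquad\rho_r=K^{n+1-r}\delta_{a(\tau)}.$$

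The number $a(\tau)$ is nondecreasing in $r$. Also $a(\tau)\le a(\sigma)$ and $a(\tau)+a(\sigma)\le D$, so $\rho_r\ge K\sqrt h$. Consequently

$$\rho_r\le\rho_{r-1}/K,\qquad h/\rho_r\le\delta_{a(\sigma)},\qquad h/\rho_r\le\rho_n/K^2. \tag{4}$$

**Directions.** Let $H=\{s\in\mathbb R^m:\sum s_i=0\}$. Define linear maps

$$S_rs=\rho_rs_{k_r}e_{i_r},\qquad L_c=I+\sum_{q<r}c_qS_q\quad\text{for }c\in\{\pm1\}^{r-1}.$$

As $h\to0$ we have $L_c\to I$. Hence there are vectors $u_{r,c},v_{r,c}\in H$ of norm at most $2$, close to $e_{i_r}-e_{j_r}$ and $e_{k_r}-e_{l_r}$ respectively, with

$$\begin{aligned}L_cu_{r,c}&\in\operatorname{span}(e_{i_r},e_{j_r}),&(u_{r,c})_{i_r}&=1,\\ L_cv_{r,c}&\in\operatorname{span}(e_{k_r},e_{l_r}),&(v_{r,c})_{k_r}&=1.\end{aligned} \tag{5}$$

**Storing signs in positions.** Add to the state bits $\eta_{r,c}\in\{0,1\}$, initially zero. Whenever $w_r$ is reversed, flip $\eta_{r,c}$ for the current context $c$. Thus $w_r=(-1)^{\sum_c\eta_{r,c}}$. Number the contexts of $P_r$ by $\iota(c)=0,1,\dots,2^{r-1}-1$, and put

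$$o_r=\rho_r\sum_c\eta_{r,c}2^{\iota(c)}u_{r,c}.$$

The $i_r$th coordinate shows that different bit lists give points at distance at least $\rho_r$. Also $|o_r|\le C_1\rho_r$, with $C_1$ independent of $K$. Let

$$\Lambda_r=\{\lambda\in(2C_1+1)\rho_r(\mathbb Z^m\cap H):|\lambda|\le\rho_{r-1}/100\},$$

and let $E_r$ be the set of all points $d=o_r+\lambda$ with $\lambda\in\Lambda_r$ and arbitrary bits. These points are $\rho_r$-separated. Each determines its bits, and hence a sign $w(d)$.

For large $K$ we have $|d|\le\rho_{r-1}/50$ on $E_r$. Therefore

$$|d_{r+1}+\dots+d_q|\le\rho_r/25\qquad(d_i\in E_i,\ r<q\le n).$$

Looking at the first place where two tuples differ, we see that the sums $d_1+\dots+d_r$ of different tuples have distance at least $0.9\rho_r$.

**The boundary.** Fix a smooth function $\chi$ that equals $1$ for $|s|\le\frac15$ and $0$ for $|s|\ge\frac25$. Define

$$g_r(s)=\rho_r\sum_{d_1\in E_1,\dots,d_r\in E_r}w(d_r)\,(s-d_1-\dots-d_r)_{k_r}\,\chi\Big(\frac{s-d_1-\dots-d_r}{\rho_r}\Big),$$

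$$X(s)=s+\sum_{r=1}^ng_r(s)e_{i_r}.$$

The summands of $g_r$ have disjoint supports. So $g_r$ and its first and second derivatives are $O(\rho_r^2)$, $O(\rho_r)$ and $O(1)$ respectively. Thus $X$ tends uniformly to the identity in $C^1$ and has bounded second derivatives. It follows that $X(H)$ is the graph of a smooth $\psi$ with bounded second derivatives and $\partial_i\psi\to-1$ uniformly. In particular,

$$\Phi(X(s)+y)=\textstyle\sum_i y_i+o(h)\qquad\text{for }s\in H,\ |y|=O(h). \tag{6}$$

Let $d_r\in E_r$ have signs $w_r$, and abbreviate $L_r=L_{(w_1,\dots,w_{r-1})}$. For $|t|\le\rho_n/10$, all the relevant cut-off factors at $d_1+\dots+d_n+t$ equal $1$. Hence

$$X(d_1+\dots+d_n+t)=\sum_{r=1}^nL_rd_r+L_{n+1}t. \tag{7}$$

**The points.** Choose independently and uniformly

$$\lambda_r\in\Lambda_r,\qquad t_0\in\{t\in H:|t|\le\rho_n/20\},\qquad\zeta\in[-\tfrac1{10},\tfrac1{10}].$$

These choices are common to all states. For each pair $P$ that is not disjoint, fix an index $l(P)$ shared by its two sets. Let $i(\tau)$ be the first distinguished index of $\tau$. For a state $\omega$ put

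$$d_r=o_r+\lambda_r,\qquad t_r=\frac h{\rho_r}\sum_cf_{r,c}v_{r,c},\qquad z=\sum_\tau p_\tau e_{i(\tau)}+\sum_{P\text{ not disjoint}}w_PF_Pe_{l(P)},$$

$$x(\omega)=\sum_{r=1}^nL_r(d_r-t_r)+L_{n+1}t_0+hz+h(\zeta-\tfrac12)e_m. \tag{8}$$

The points of Lemma 4 are the $x(\omega)$ with total $0$ or $1$. Their number is bounded in terms of $m$.

**Their classes.** Put $s=\sum_{r=1}^n(d_r-t_r)+t_0\in H$. By (4), $|t_1+\dots+t_n|\le\rho_n/20$ for large $K$. So (7) applies and gives

$$x(\omega)-X(s)=\sum_{r=1}^n\sum_{q\ge r}w_qS_qt_r+hz+h(\zeta-\tfrac12)e_m. \tag{9}$$

By (5), $S_rt_r=hF_re_{i_r}$. For $q>r$ we have $|S_qt_r|\le Ch/K$, with $C$ independent of $K$. Adding the coordinates in (9) and using (6), we obtain

$$\Phi(x(\omega))=h\big(b-\tfrac12+\zeta+O(1/K)+o(1)\big).$$

For large $K$ and small $h$, this lies in $(0,h)$ if $b=1$ and in $(-h,0)$ if $b=0$. Since $|s|\le\frac15$, the points lie in $[-1,1]^m$. From here on $K$ is fixed.

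**Their densities.** Fix $\omega$. Different tuples $(\lambda_r)$ give disjoint translates as ranges for $s$. Their total $(m-1)$-dimensional volume is at least

$$c\,\rho_n^{m-1}\prod_{r=1}^n(\rho_{r-1}/\rho_r)^{m-1}=c.$$

So $s$ has a bounded density on $H$. By (9), $x(\omega)$ is $X(s)+h\zeta e_m$ plus a vector that depends only on $\omega$. The map $(s,y)\mapsto X(s)+ye_m$ from $H\times\mathbb R$ to $\mathbb R^m$ is bi-Lipschitz with bounded constants. Hence $x(\omega)$ has density $O(1/h)$.

**The moves.** We read off from (8) the effect of each operation of a player $\sigma$.

- Operation (O1), and the operations on pairs that are not disjoint, change one coordinate in the set of $\sigma$ by $O(h)$.
- Operation (O3) on $P_r$ adds a multiple of $L_cv_{r,c}$, because $L_r=L_c$ for the current context $c$. By (4) and (5), only the coordinates $k_r,l_r$ change, and they change by $O(h/\rho_r)=O(\delta_{a(\sigma)})$.
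- Operation (O2) on $P_r$ changes $L_rd_r$ by $\pm\rho_r2^{\iota(c)}L_cu_{r,c}$ and every $L_q$ with $q>r$ by $\pm2S_r$. The range of $S_r$ is spanned by $e_{i_r}$. So only the coordinates $i_r,j_r$ change, and they change by $O(\rho_r)=O(\delta_{a(\sigma)})$.

A turn of player $\sigma$ in Lemma 5 is therefore a $\sigma$-step for a suitable $C_0$. It switches the total, and hence the sign of $\Phi$. This proves Lemma 4 and completes part 1 of the theorem. □

## 6 Fuzzy Sets of Arbitrary Shape

### 6.1 Reading a sum digit by digit

Let $S(x)=\sum_if_i(x_i)$ satisfy $|S|\le s_0$, and put $s_j=2^{-j}s_0$ for $j=0,\dots,J$. For each vector $q$ of $m$ residues modulo $5m$, let $Z(q)$ be the representative of $\sum q_i$ in $(-3m,2m]$. The *test* $(j,q)$ has the premise

$$\lfloor f_i(x_i)/s_j\rfloor\equiv q_i\pmod{5m}\quad\text{for all }i.$$

Its class is $\mathcal C^+$ if $Z(q)>0$ and $\mathcal C^-$ if $Z(q)\le-m$. All other $q$ are omitted.

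Suppose that $|S(x)|\le2ms_j$. The sum of the integer parts lies in $(S/s_j-m,\,S/s_j]\subseteq(-3m,2m]$, so it equals $Z(q)$ for the residues $q$ at $x$. A test that applies at level $j$ therefore gives the sign of $S$. If none applies, then $|S(x)|<ms_j=2ms_{j+1}$. By induction, the first applicable test is correct, and there is one unless $|S(x)|<ms_J$.

Turn the tests into max-min rules by giving the sets of level $j$ the membership degree $1/(j+1)$. For an affine boundary this yields error $O(\varepsilon)$ with $O(\log(1/\varepsilon))$ rules, as claimed in part 2.

### 6.2 Sharing rules along diagonals

Let $\varphi\in\mathcal F$. We may assume $|\varphi|\le m$ on $[0,1]^{m-1}$, since otherwise only one class occurs. Divide this cube into cells indexed by $\nu\in\{0,\dots,n-1\}^{m-1}$, where $n=\lceil\varepsilon^{-1/2}\rceil$. On each cell, replace $\varphi$ by an affine function within $O(\varepsilon)$ of it. Form the tests of Section 6.1 with $f_m(x_m)=x_m$, a common $s_0=O(1)$ and a common $J\asymp\log(1/\varepsilon)$ such that $s_J\le\varepsilon$. The class of test $(j,q)$ and its condition on $x_m$ do not depend on the cell.

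A *diagonal* is a maximal set of cell indices that differ by multiples of $\mathbf 1$. There are $O(n^D)$ diagonals. For every diagonal $\Delta$ and every test $(j,q)$ we form one rule, with the class of the test and its crisp condition on $x_m$.

For $i<m$, at most one cell $\nu\in\Delta$ has $x_i$ in its $i$th side. If this cell exists and $x_i$ satisfies the $i$th condition of its test $(j,q)$, we give $x_i$ the membership degree

$$\beta(\nu,j)=\frac1{1+j+(J+1)\sum_k\nu_k}.$$

Otherwise the degree is $0$.

Let $x'$ lie in the cell $\nu^*$. If the rule fires at $x$, its degree is $\beta(\nu,j)$, where $\nu$ is the last of the $m-1$ cells of $\Delta$ selected by the coordinates of $x'$. We have $\nu\ge\nu^*$ in every coordinate, and $\nu=\nu^*$ exactly when $\nu^*\in\Delta$. Hence any firing rule of the diagonal through $\nu^*$ beats all rules of the other diagonals. Within that diagonal, the first applicable test of the cell $\nu^*$ wins.

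The error is thus $O(\varepsilon)$, with $O(n^D\log(1/\varepsilon))$ rules. This is the upper bound in part 3.

### 6.3 A logarithmic number of rules is necessary

Here we use only that max-min inference proceeds by comparisons involving two attributes. The argument adapts the method of Chattopadhyay, Lovett and Vinyals [4] for communication protocols with oracles. The next lemma is essentially theirs, and a proof is included in the appendix.

**Lemma 6** *There is an absolute constant $C_2\ge2$ with the following property. For finite sets $U,V$ and real functions $f$ on $U$ and $g$ on $V$, the set $U\times V$ has a partition into product sets $\Pi$ on which the truth value of $f(u)>g(v)$ is constant, and*

$$\sum_\Pi(\#\Pi)^{3/5}\le C_2(\#U\cdot\#V)^{3/5}.$$

Let $\varphi$ be oblique and use the coordinates (3). Consider the grid

$$\xi+h(z_1,z_2,z_3,0,\dots,0),\qquad z\in\{-n,\dots,n\}^3,$$

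where $\xi\in[\frac h{4m},\frac h{2m}]^m$ and $h=c/n^2$. For small $c$, the remainder in (3) is at most $h/8$. So a grid point belongs to $\mathcal C^+$ if $z_1+z_2+z_3\ge0$, and to $\mathcal C^-$ otherwise.

As $\xi$ varies, the grid points run through disjoint cubes of volume $\asymp n^{-2m}$. Take $n=\lfloor c'\varepsilon^{-1/(2m)}\rfloor$ with small $c'$. A classifier with $N$ rules and error at most $\varepsilon$ is then correct on the whole grid for some $\xi$.

The membership degrees of $x_4,\dots,x_m$ are constant on this grid and can be absorbed into the fuzzy sets of $x_1$. A rule of maximum degree is then found by at most $3N$ successive comparisons of membership degrees. Each comparison involves at most two attributes.

Start with the whole grid, and refine every part according to the next comparison made on it. If two attributes are involved, use Lemma 6 and keep the third factor. If only one is involved, split the part in two. We end with a partition into product sets, each contained in one class, with

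$$\sum_\Pi(\#\Pi)^{3/5}\le C_2^{3N}(2n+1)^{9/5}.$$

No part contains two different points with $z_1+z_2+z_3=0$, since it would also contain their coordinatewise minimum, which belongs to $\mathcal C^-$. There are at least $n^2$ such points. Hence

$$n^2\le C_2^{3N}(2n+1)^{9/5},$$

and $N\gtrsim\log n\asymp\log(1/\varepsilon)$. This completes part 2.

## 7 Replacing the Minimum by Another t-Norm

We use the ordinal sum theorem [7, Chapter 5]. For a continuous t-norm $T$ there are disjoint open intervals $(\alpha,\beta)\subseteq[0,1]$, called summands. Each has a continuous, strictly decreasing generator $G:[\alpha,\beta]\to[0,\infty]$ with $G(\beta)=0$ such that

$$T(s,t)=G^{-1}\big(\min\{G(\alpha),G(s)+G(t)\}\big)\qquad\text{on }[\alpha,\beta]^2.$$

Outside these squares $T$ is the minimum. We normalise $G(\alpha)$ to be $1$ or $\infty$. If $T\ne\min$, there is at least one summand.

### 7.1 The upper bound

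Let $T\neq\min$, and take finitely many functions $E_R(x)=\sum_ie_{R,i}(x_i)$ with Lipschitz summands. Put

$$\mu_R^{(i)}(t)=G^{-1}\big(\gamma\,(K'-Kt-e_{R,i}(t))\big).$$

Choose $K$ so large that these functions are increasing, $K'$ so large that the arguments are positive, and $\gamma>0$ so small that any $m$ arguments have sum below $1$. The fuzzy sets are then convex, and at every point the firing degrees are ordered as the values $E_R(x)$. For affine $\varphi$, the two functions $x_m$ and $\varphi(x')$ give an exact classifier.

For general $\varphi\in\mathcal F$, write $\varphi=\psi_1-\psi_2$ with $\psi_2=-\frac12(x_1+\dots+x_{m-1})^2$. All second derivatives of $\psi_1$ and $\psi_2$ lie in $[-2,0]$. We approximate each of them by a maximum of additive functions. Such maxima are studied as tropical low-rank approximations in [1]. The additive functions we use are the potentials known from optimal transport with submodular costs [2].

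Let $\psi$ be $\psi_1$ or $\psi_2$. For $p,y\in\mathbb R^{m-1}$ put

$$E_p(p+y)=\psi(p)+\sum_i\int_0^{y_i}\partial_i\psi(p+t\mathbf 1)\,dt.$$

Let $\pi(t)=p+\min(y,t\mathbf 1)$, with the minimum taken coordinatewise. Integration along this path gives

$$(\psi-E_p)(p+y)=\sum_i\int_{\min y}^{y_i}\big[\partial_i\psi(\pi(t))-\partial_i\psi(p+t\mathbf 1)\big]\,dt.$$

In the $i$th integral the two points have the same $i$th coordinate, and $\pi(t)\le p+t\mathbf 1$. Therefore

$$0\le(\psi-E_p)(p+y)\le C(\max y-\min y)^2.$$

Let $p$ run through a $\sqrt\varepsilon$-grid in $\{0\}\times[-1,1]^D$. Then $\max_pE_p=\psi+O(\varepsilon)$ on the unit cube.

For $\mathcal C^+$ use the functions $x_m+E_p(x')$ belonging to $\psi_2$, and for $\mathcal C^-$ the functions $E_p(x')$ belonging to $\psi_1$. These $O(\varepsilon^{-D/2})$ rules have error $O(\varepsilon)$.

### 7.2 The lower bound

Now let $T$ be any continuous t-norm, possibly the minimum, and admit arbitrary fuzzy sets. We count sign patterns, in the manner of Warren [16].

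**Lemma 7** *Let $n\ge2$ and $N\le n^{m-1}$. Consider all max-$T$ classifiers with $N$ rules on all product grids of format $n\times\dots\times n\times1$. Together they produce at most $\exp(CNn\log n)$ arrays of decisions.*

The proof is in the appendix. Divide $[0,1]^{m-1}$ into $J=n^{m-1}$ equal cubes with centres $y_\nu$. Take a cut-off function $\chi$ on $\mathbb R^{m-1}$ as in Section 5.5. For $\xi\in\{\pm1\}^J$ and small $c$, the function

$$\varphi_\xi(x')=\tfrac12+cn^{-2}\sum_\nu\xi_\nu\chi(n(x'-y_\nu))$$

belongs to $\mathcal F$. For $|u|\le1/(5n)$ and $|v|<cn^{-2}$, the point $(y_\nu+u,\frac12+v)$ has the class with sign $-\xi_\nu$. All these points fill a volume $c'n^{-2}$.

Choose $n=\lfloor\sqrt{c'/(4\varepsilon)}\rfloor$. A classifier for $\varphi_\xi$ with error at most $\varepsilon$ then misclassifies at most $J/4$ of the grid points for some $(u,v)$. One array of decisions can serve in this way for at most $\sum_{i\le J/4}\binom Ji\le2^{0.82J}$ vectors $\xi$.

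If $N$ rules suffice for every $\xi$, then either $N>J$ or, by Lemma 7,

$$2^{0.18J}\le\exp(CNn\log n).$$

In both cases $N\gtrsim n^D/\log n$. This proves the lower bounds in parts 3 and 4, and completes the proof of Theorem 1. □

## 8 Conclusions

Max-min rules with convex fuzzy sets are polynomially more economical than crisp rules, although they compare only two attributes at a time. In high dimensions they save about half of the exponent on hyperplanes and about a quarter on worst-case $C^2$ boundaries.

They are in turn polynomially less economical than rules with any other continuous t-norm. This loss arises from the combination of the minimum with convexity. If either is given up, the worst-case exponent becomes $(m-2)/2$. Whatever the shape of the fuzzy sets, however, the error of $N$ max-min rules on an oblique boundary cannot decrease faster than exponentially in $N$.

Two questions remain open. The worst-case boundaries constructed here depend on $\varepsilon$, and for $m\ge4$ we have not determined the order of $N^{\rm cx}_{\min}$ for a fixed generic analytic boundary. We also do not know the correct logarithmic factors in parts 3 and 4 of the theorem.

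## 9 Appendix

**Proof of Lemma 5:** When player $\sigma$ is called, it does the following.

1. Let $\tau$ be the smallest player called since the previous turn of $\sigma$, or since the start if there was no such turn. If $\tau$ exists and $\tau<\sigma$, then $\sigma$ *pays* $\tau$: it adds $w_Pb_\sigma$ to $f_{P,c(P)}$ for $P=(\tau,\sigma)$. This adds $b_\sigma$ to $b_\tau$.
2. For $\pi=\sigma+1,\dots,M$ in this order, it chooses the sign of $P=(\sigma,\pi)$ so that
$$w_P\,b_\pi\,f_{P,c(P)}\le0. \tag{10}$$
The later choices in this step do not affect $c(P)$.
3. It changes $p_\sigma$ so that the total takes the required value.

The total changes by $\pm1$ in a turn. So after a turn in which $\sigma$ pays, we have $b_\sigma=\pm1$.

We need the following observation.

(∗) Once a player smaller than $\sigma$ is called, $b_\sigma$ stays unchanged until the next turn of $\sigma$.

Indeed, only a payment from some $\pi>\sigma$ could change it. This requires that $\sigma$ has been called since the previous turn of $\pi$. But then the smaller player has been called since that turn too, so $\pi$ does not pay $\sigma$.

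*The accounts are bounded.* We show by downward induction that, between turns,

$$|b_\sigma|\le\beta_\sigma:=2+3\sum_{\pi>\sigma}\beta_\pi.$$

Begin at the start of the game or at the end of a turn in which $\sigma$ pays. At this moment $|b_\sigma|\le1$. Consider the period until a player smaller than $\sigma$ is called.

During this period $\sigma$ does not pay. A player $\pi>\sigma$ can pay a player smaller than $\sigma$ only in its first turn of the period. Hence $\sum_{\tau<\sigma}b_\tau$ changes by at most $\sum_{\pi>\sigma}\beta_\pi$. The sum $\sum_{\pi>\sigma}b_\pi$ changes by at most twice this amount, and the total by at most $1$. So the bound holds throughout the period.

After the period, (∗) keeps $b_\sigma$ fixed until the next turn of $\sigma$. In that turn $\sigma$ pays, and the argument starts again.

*The counters are bounded.* Suppose that $\sigma$ pays $\tau$, and let $P=(\tau,\sigma)$. Since the last turn of $\tau$, neither $\sigma$ nor any player up to $\tau$ has been called. Hence $w_P$, $c(P)$ and the counters of $P$ are unchanged, and by (∗) so is $b_\sigma$. The inequality (10) that $\tau$ arranged for $P$ therefore still holds.

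Thus the increment $w_Pb_\sigma$ and the counter have a nonpositive product. The increment is at most $\beta_1$ in absolute value, so every counter stays in $[-\beta_1,\beta_1]$.

Finally, the $p_\sigma$ are bounded because the accounts and counters are, and because they change only in the last operation of a turn. □

**Proof of Lemma 6:** Put $\gamma=(2/3)^{1/10}$ and $C_2=2/(1-\gamma)$. We use induction on $\#U$. The case $V=\emptyset$ is trivial, and for $\#U=1$ two parts suffice.

Otherwise split $U$ into sets $U_1,U_2$, each with at most two thirds of its elements, such that $f\le t$ on $U_1$ and $f\ge t$ on $U_2$ for some $t$. Let $V_1=\{g<t\}$ and $V_2=\{g\ge t\}$. The comparison is constant on $U_2\times V_1$ and on $U_1\times V_2$. Apply the induction hypothesis to the other two products.

With $p_i=\#U_i/\#U$ and $q_i=\#V_i/\#V$, the Cauchy–Schwarz inequality gives

$$(p_1q_1)^{3/5}+(p_2q_2)^{3/5}\le\gamma\big(\sqrt{p_1q_1}+\sqrt{p_2q_2}\big)\le\gamma.$$

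The claim follows from $2+\gamma C_2=C_2$. □

**Proof of Lemma 7:** The decisions depend only on the classes of the rules and on at most $V=mnN$ membership degrees. Record the following information:

- the classes of the rules;
- which degrees lie in a summand, and whether $G(\alpha)$ is finite for that summand;
- the order, including ties, of all the degrees, the endpoints of their summands, and $0$.

There are at most $\exp(CV\log V)$ records. Fix one of them.

Consider a rule at a grid point. If its least membership degree lies in no summand, this is its firing degree. If it lies in a summand $(\alpha,\beta)$, the firing degree is $G^{-1}(\min\{G(\alpha),\sum G(z)\})$. Here the sum runs over those membership degrees $z$ of the rule at this point that lie in $(\alpha,\beta)$. The result lies in $[\alpha,\beta)$.

All comparisons of firing degrees are therefore determined by the record and by the signs of expressions

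$$\sum G(z)-1\qquad\text{and}\qquad\sum G(z)-\sum G(z').$$

These are at most $k=n^{m-1}N^2$ affine functions of at most $V$ real variables $G(z)$. By the standard count of faces in a hyperplane arrangement, they have at most $\sum_{i\le V}2^i\binom ki\le(2k+1)^V$ sign patterns. Since $\log V$ and $\log k$ are $O(\log n)$, the lemma follows. □
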